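# DISTRIBUTION-FREE ERROR INFERENCE FOR KERNEL REGRESSION AGAINST A LARGER SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the error of a regression estimate against the estimate that a sample $t$ times as large would give, with $t$ fixed. The law of this error is averaged over domain points spread across $M$ kernel windows. For i.i.d. data and compactly supported kernels, this law can be inferred from the original sample, in Kolmogorov distance, to within a negative power of $M$. The bound is uniform over all distributions of the data, and needs no moments, smoothness or normal limit. When the estimate under study is fitted on separate data and the benchmark is a Nadaraya–Watson estimate, the rate is $M^{-1/(2t)+o(1)}$. For $t>1$ this exponent cannot in general be improved. If enlarging $t$ makes the benchmark's own error negligible, the averaged law of the true error, bias included, is recovered in Lévy distance.

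*Key words and phrases:* Error inference, bootstrapping, average coverage, extrapolation, hypercontractivity.

## 1. Introduction

Suppose that $(X(i),Y(i))$, $i\ge1$, are independent pairs with a common law $P$ on $\mathbb R^d\times\mathbb R$. Let $m_n(x)$ be a kernel estimate of $m(x)=E[Y\mid X=x]$ built from the first $n$ pairs.

Rutherford and Yakowitz (1991) sought the distribution of $m_n(x)-m(x)$ from the data alone. Their estimate, a convolution of estimated conditional laws, was meant for small samples and heterogeneous noise. They judged it by coverage averaged over domain points. Their proof, however, compares both the true law and the estimated law with a normal one. It needs third moments, a twice differentiable $m$ and undersmoothing.

We ask how much of their program survives when nothing is assumed about $P$. The function $m$ cannot remain the reference. It need not exist, and even for binary $Y$, distribution-free intervals for it do not shrink when $X$ is nonatomic (Barber (2020)). A reference that always exists is the estimate $m'_{tn}(x)$ computed from $tn$ pairs, perhaps with a smaller bandwidth. We therefore study

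$$F(v)=\int P[m_n(x)-m'_{tn}(x)\le v]\,\mu(dx), \tag{1.1}$$

where $\mu$ is a chosen distribution of domain points. Only $n$ pairs are observed. Let $M$ be the number of kernel windows over which $\mu$ is spread. For uniform $\mu$ and bandwidth $b$, it is of order $b^{-d}$. For compactly supported kernels we prove the following.

(i) For fixed $t$, the function $F$ can be estimated in Kolmogorov distance at a rate $M^{-\vartheta}$, $\vartheta>0$, uniformly over all $P$. The same holds for local polynomial estimates and for studentized errors (Theorem 4.1).

(ii) Replace $m_n$ in (1.1) by any given function, such as a fit to separate data, and let the benchmark be a Nadaraya–Watson estimate. The rate is then $M^{-1/(2t)+o(1)}$ (Theorem 4.2). For $t>1$ this exponent is minimax when the given function is zero, $\mu$ is uniform, $b\to0$ and $nb^d/\log(1/b)\to\infty$ (Theorem 4.3).

(iii) Suppose that large $t$ makes $m'_{tn}-m$ negligible on the scale of interest, uniformly over a class of laws. Then the averaged law of $m_n-m$ is consistently estimable on that scale, in Lévy distance (Corollary 4.1). This covers rate-optimal bandwidths for Lipschitz $m$ with noise of infinite variance.

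We know of no earlier estimate of (1.1) that is consistent uniformly over all laws. Three bodies of work are close to ours.

### 1.1 *Bootstrapping and average coverage*

Bootstrap and bias-aware intervals for regression, such as those of Härdle and Bowman (1988), Hall and Horowitz (2013) and Armstrong and Kolesár (2020), rest on smoothness and a normal limit. Average coverage has been studied by Nychka (1988) and Cai *et al.* (2014), among others, in Gaussian models. For linear statistics the ordinary bootstrap works essentially only when the normal approximation does (Mammen (1992)).

Subsampling (Politis and Romano (1994)) needs no normal limit. But it describes samples much smaller than $n$, and a limit law is needed to scale it up. Luo and Barber (2024) prove that assumption-free evaluation of a black-box algorithm requires many times its training sample. We avoid that barrier by using the local and additive form of kernel estimates.

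### 1.2 *Extrapolation in the sample size*

The closest precedent is the prediction of unseen species (Good and Toulmin (1956), Orlitsky *et al.* (2016)). Polyanskiy and Wu (2019) used complex analysis to find its minimax exponent, which is $\min\{1/t,1/2\}$ in our notation. We take from this literature the use of signed weights and of a three-lines argument. Extrapolation of resampling results also appears in Bickel and Yahav (1988) and Cook and Stefanski (1994).

In the species problem a cell is described by one count. Here a window holds arbitrarily many real responses with arbitrary weights, and the target is not equicontinuous in $t$ (Section 3).

### 1.3 *Uniform bounds for convolutions*

Our main tool, Lemma 4.6, bounds a product of complex measures on every half-space, given only a bound on the Fourier transform of one factor. For half-spaces with equal coefficients this follows from the stability theorem of Thomée (1965). For arbitrary coefficients it is related to the inequalities of Arak and Zaitsev (1988) and Götze and Zaitsev (2018), who turn particular Fourier bounds into Kolmogorov bounds by the method of triangular functions.

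Our proof instead combines hypercontractivity with the classical dyadic splitting of a triangular matrix (Kwapień and Pełczyński (1970)). The use of complex noise operators was suggested by Pisier (1982).

## 2. Procedures for inferring the averaged error distribution

For a kernel $k$ and a bandwidth $b$, the Nadaraya–Watson estimate is

$$m_n(x)=\sum_{i\le n}k_iY(i)\Big/\sum_{i\le n}k_i,\qquad k_i=k((x-X(i))/b), \tag{2.1}$$

with $0/0=0$. Where $tn$ counts observations, its integer part is meant.

A *local statistic* has the form $T(x)=\Theta(S(x))$, where

$$S(x)=\sum_{i\le n}h_1(x,X(i),Y(i))+\sum_{n<i\le tn}h_2(x,X(i),Y(i)). \tag{2.2}$$

Here $h_1,h_2$ are known measurable functions with values in $\mathbb R^\ell$ that vanish when $|X(i)-x|>b$. The function $\Theta:\mathbb R^\ell\to\mathbb R$ is semialgebraic, meaning that its graph is a finite Boolean combination of polynomial inequalities.

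The difference in (1.1) is a local statistic with $\ell=4$. So are the corresponding difference of local polynomial fits, and its ratio to the usual local sandwich standard error. The first target is

$$F(v)=\int P[T(x)\le v]\,\mu(dx). \tag{2.3}$$

For a given measurable function $g$, the second target is

$$G(v)=\int P[g(x)-m_{tn}(x)\le v]\,\mu(dx). \tag{2.4}$$

Both procedures draw an independent Poisson number $N$ and use the first $N$ pairs. If $N>n$, they return an arbitrary distribution function (df). If $n<\sqrt M$, they return the df that the target would equal if every window were empty.

Let $\phi(z)=\sum_{j\ge0}\phi_jz^j$ be a polynomial with $\phi(1)=1$. In *$\phi$-resampling*, the resample that contains $j_i$ copies of pair $i$, for each $i\le N$, receives the weight

$$\phi_{j_1}\phi_{j_2}\cdots\phi_{j_N}. \tag{2.5}$$

The weighted law of a sum is then a convolution of $N$ measures. If all $\phi_j\ge0$, this is a bootstrap with independent multiplicities. We also allow complex $\phi_j$.

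*The estimate of $F$.* Let $EN=n/2$. Independently for each pair, use $h_1$ with probability $1/t$ and $h_2$ otherwise, making the same choice for all copies of the pair. Let $\hat F^\phi$ be the df of the resampled statistic given the data, averaged over $\mu$. Put

$$\hat F=\sum_i c_i\hat F^{\phi^i},\qquad \phi^i(z)=1+2t\sum_{j\ge1}\lambda^i_j(z^j-1). \tag{2.6}$$

The numbers $c_i$ and $\lambda_j^i$ are constructed in Lemma 4.3. The $c_i$ sum to one, and each $\phi^i$ has nonnegative coefficients. Finally, replace $\hat F$ by its running supremum, truncated to $[0,1]$. This gives a df and does not increase the uniform distance to $F$.

*The estimate of $G$.* Choose a small $\gamma\in(0,1/4)$ and a large integer $L$. Put

$$a=t(1+\gamma),\quad u_0=-\tfrac12+\gamma,\quad u_1=u_0+\tfrac a2,\quad y_0=\sqrt{a/(2\gamma)},$$

$$\psi_u(z)=(z-1)+(z-1)^2\sum_{j=0}^{L-2}\Big(\frac u{1+u}\Big)^{j+1}z^j. \tag{2.7}$$

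Let $EN=tn/a$. Let $Z_x^\phi(v)$ be the total weight (2.5) of the resamples whose kernel estimate $m^*$ satisfies $g(x)-m^*(x)\le v$. Put $\hat G^\phi(v)=\int Z_x^\phi(v)\,\mu(dx)$. The estimate is

$$\hat G(v)=\operatorname{Re}\frac1{2\pi i}\int_{u_1-iy_0}^{u_1+iy_0}\hat G^{\,1+a\psi_u}(v)\,M^{(u+\gamma u^2)/a}\,\frac{du}u, \tag{2.8}$$

truncated to $[0,1]$.

## 3. Illustrative calculations

This section is for orientation, and no proof relies on it. Let $X$ be uniform on $J$ sites more than $2b$ apart, and let $\bar n=n/J$ be large. Wherever the kernel reaches a site, (2.1) is the plain average of the responses there.

### 3.1 *Rare responses*

Let $Y$ be binary with $P[Y=1]=1/\bar n$. The number $\xi$ of ones at a site is asymptotically Poisson with mean 1. The difference $m_n-m_{2n}$ has an atom at zero of limiting mass $e^{-2}=0.135$. The ordinary bootstrap reports $e^{-2\xi}$, whose mean is $\exp(e^{-2}-1)=0.421$. Averaging over sites therefore does not repair the bootstrap.

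Extrapolation from smaller resamples meets another obstacle. When $tv$ is not an integer, $P[\bar n\,m_{tn}\le v]$ tends to $P[\text{Poisson}(t)\le tv]$, which has jumps as a function of $t$. For this reason every resampling scheme in Section 2 has mean size $tn$, and only the pattern of multiplicities is extrapolated.

### 3.2 *Normal responses*

Let the responses at site $j$ be $N(\theta_j/\sqrt{\bar n},1)$. The standardized site average is approximately $N(\theta_j,1)$, and the larger sample would give $N(\theta_j,1/t)$. For $J=1$ the latter law cannot be estimated consistently, so some averaging is necessary.

For large $J$, the averaged characteristic function at frequency $\omega$ can be estimated with error about $e^{\omega^2(1-1/t)/2}J^{-1/2}$. Its own size is at most $e^{-\omega^2/(2t)}$. The two agree at $\omega^2=\log J$, where both equal $J^{-1/(2t)}$. Theorem 4.2 shows that no distribution gives a worse exponent.

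## 4. Asymptotic convergence of the estimates

### 4.1 *Basic assumptions and tools*

About the Data:

D.1 The pairs are i.i.d., with an arbitrary law $P$.

About the Kernel:

K.1 Every kernel used is measurable, nonnegative and zero outside the unit ball.

About the Bandwidth:

B.1 All bandwidths are nonrandom and at most $b$. The probability measure $\mu$ is known, and $M\ge1$ satisfies $\mu\{x:|x-y|\le2b\}\le1/M$ for every $y$.

For the uniform law on $[0,1]^d$ and $b\le1/4$, we may take $M=(4b)^{-d}$.

*Reduction to Poisson samples.* Put $p_x=P[|X-x|\le b]$. By Fubini's theorem, $\int p_x\,\mu(dx)\le1/M$. If $n<\sqrt M$, the empty-window answer thus errs by at most $t/\sqrt M$, which suffices for both upper bounds below.

If $n\ge\sqrt M$, Chebyshev's inequality gives $P[N>n]\le C/\sqrt M$. We may then argue as though the first $N$ pairs were always available. They form a Poisson process.

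A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean (Barbour and Hall (1984)). Apply this to the number of pairs in each window. Replacing the fixed sample sizes in (2.3) and (2.4) by independent Poisson sizes then changes the targets by at most $3/M$. We make this replacement in the proofs of the upper bounds.

*Two standard results.* On a finite probability space $(\Omega,\pi)$, put $U_\zeta f=\zeta f+(1-\zeta)\pi(f)$. We use the same symbol for the tensor power of $U_\zeta$ on $\Omega^N$.

(H) If every point of $\Omega$ has mass at least $\kappa$, $q>2$ and $0\le\zeta\le(q-1)^{-1/2}\kappa^{1/2-1/q}$, then
$$\|U_\zeta f\|_q\le\|f\|_2\quad\text{and}\quad\|U_\zeta f\|_2\le\|f\|_{q'},$$
where $q'=q/(q-1)$ (O'Donnell (2014), Chapter 10, General Hypercontractivity Theorem).

(V) Under any probability measure, the indicators of a class of sets with Vapnik–Chervonenkis (VC) dimension at most $V$ have an $L_2$ net of radius $\varepsilon\le1$ with at most $C_V\varepsilon^{-2V}$ members (Haussler (1995)).

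### 4.2 *Convergence analysis for local statistics*

THEOREM 4.1. *Assume* D.1 *and* B.1. *For each $t\ge1$ and each semialgebraic $\Theta$ there are $C$ and $\vartheta>0$, depending only on $t$ and $\Theta$, such that the estimate* (2.6) *satisfies*

$$E\sup_v|\hat F(v)-F(v)|\le CM^{-\vartheta}.$$

*Remark.* Take $T=|m_n-m'_{tn}|$, and let $\hat w$ be the $\beta$-quantile of $\hat F$. Put $\varepsilon=M^{-\vartheta/2}$. With probability $1-O(\varepsilon)$, $\hat w$ lies between the $(\beta-\varepsilon)$- and $(\beta+\varepsilon)$-quantiles of $F$. So for every $P$, the closed interval $m_n(x)\pm\hat w$ covers $m'_{tn}(x)$ with average probability at least $\beta-O(\varepsilon)$. The open interval covers it with average probability at most $\beta+O(\varepsilon)$.

Three lemmas lead to the theorem. Call a family indexed by $x$ *local* if its member at $x$ is a measurable function of $x$ and of the Poisson points with $|X(i)-x|\le b$.

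LEMMA 4.1. *Let the complex functions $Z_x(\cdot)$ and the probability measures $\Lambda_x$ on $\mathbb R$ be local. Suppose that, for some $K$ and some $0<\alpha\le1$,*

$$|Z_x(v)|\le K,\qquad |Z_x(v)-Z_x(w)|\le K\Lambda_x([v,w])^\alpha\quad(v<w).$$

*Then for every $\varepsilon>0$,*

$$E\sup_v\Big|\int(Z_x(v)-EZ_x(v))\,\mu(dx)\Big|\le C(K,\alpha,\varepsilon)M^{-1/2+\varepsilon}.$$

PROOF. Let $W_x$ be local with $|W_x|\le K$. Expand the $2q$-th absolute moment of $\int(W_x-EW_x)\,\mu(dx)$ as an integral over $x_1,\dots,x_{2q}$. Join two of these points if they are within $2b$ of each other.

If some point is isolated, the integrand vanishes by independence. Otherwise the graph has at most $q$ components, so it contains a forest with $q$ edges. Integrating out one leaf at a time shows that a given such forest occurs with $\mu^{2q}$-measure at most $M^{-q}$. The moment is therefore at most $C_qK^{2q}M^{-q}$. Hence the largest modulus among $A$ such centered averages has expectation at most

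$$C_qKA^{1/(2q)}M^{-1/2}. \tag{4.1}$$

Put $\bar\Lambda=E\int\Lambda_x\,\mu(dx)$. At most $M^{1/\alpha}$ quantiles of $\bar\Lambda$ cut the line into open intervals $I$ with $\bar\Lambda(I)\le M^{-1/\alpha}$. Choose a point $v_I$ in each. For $v\in I$,

$$\Big|\int(Z_x(v)-Z_x(v_I))\,\mu(dx)\Big|\le K\int\Lambda_x(I)^\alpha\,\mu(dx).$$

The right side is the average of a bounded local family. By Jensen's inequality its mean is at most $K/M$. Apply (4.1), with $q$ large, to these families and to the values of $Z_x$ at the quantiles and at the points $v_I$. ∎

For a finite, possibly complex, measure $\nu$ on $\mathbb R^\ell$, let $e(\nu)$ be the convolution exponential of $\nu-\nu(\mathbb R^\ell)\delta_0$. For $\nu\ge0$, this is the law of the sum of the points of a Poisson process with intensity $\nu$. Let $\nu^{(j)}$ be the image of $\nu$ under $y\mapsto jy$, and put

$$\nu_\rho=(1-\rho)\nu+\tfrac\rho2\,\nu^{(2)}.$$

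Let $\mathcal C$ be a translation-invariant class of Borel sets with VC dimension at most $V$, where $V\ge1$. Write $\|\sigma\|_{\mathcal C}=\sup_{A\in\mathcal C}|\sigma(A)|$.

LEMMA 4.2. *Put $r=1/(64V)$. There is $K=K(V)$ such that $\|e(\nu_\rho)\|_{\mathcal C}\le K$ for all finite $\nu\ge0$ and all complex $\rho$ with $|\rho|\le r$.*

PROOF. Put $q=4V$ and $\zeta=(\rho-r)/(1-r)$. Then $|\zeta|\le4r=(r/q)^{1/2}$. Give $\{0,1\}^N$ the product Bernoulli$(r)$ measure.

For $\zeta\ne0$, the operator $U_{\zeta/|\zeta|}$ is an isometry of $L_2$, and $U_{|\zeta|}$ preserves positivity. So (H) gives $\|U_\zeta f\|_q\le\|f\|_2$. This is also true for $\zeta=0$.

Fix $y_1,\dots,y_N\in\mathbb R^\ell$ and put $f_A(\xi)=1\{\sum\xi_iy_i\in A\}$. By (V), choose nets of radii $2^{-l}$ for these functions. Link each member of the $l$-th net to a nearest member of the preceding net. The expected maximum of $D$ variables is at most $D^{1/q}$ times their largest $L_q$ norm, so

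$$E\sup_{A\in\mathcal C}|U_\zeta f_A|\le\sum_{l\ge0}(C_V2^{2Vl})^{1/q}\,2^{1-l}=:K<\infty. \tag{4.2}$$

Let $\xi'$ have the product Bernoulli law, and define the complex measure

$$\sigma(A)=E\big[(U_\zeta f_{A-\sum\xi'_iy_i})(\xi')\big].$$

By translation invariance and (4.2), $\|\sigma\|_{\mathcal C}\le K$. Now $\sigma$ is the weighted law of $\sum(\xi_i+\xi_i')y_i$ under a product of complex weights. Each multiplicity $\xi_i+\xi_i'$ has the generating function

$$\zeta\{1+r(z^2-1)\}+(1-\zeta)\{1+r(z-1)\}^2=1+2r\big\{(1-\rho)(z-1)+\tfrac\rho2(z^2-1)\big\}.$$

If the $y_i$ form a Poisson process with intensity $\nu/(2r)$, the mean of $\sigma$ is therefore $e(\nu_\rho)$. ∎

For a finitely supported sequence $\lambda=(\lambda_j)_{j\ge1}$ of nonnegative numbers, put $\nu[\lambda]=\sum\lambda_j\nu^{(j)}$ and $|\lambda|=\sum\lambda_j$.

LEMMA 4.3. *There is $A=A(V,t)$ with the following property. For each $0<\delta\le1/2$ there are finitely many real numbers $c_i$ and sequences $\lambda^i$ such that*

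$$\sum c_i=1,\qquad\sum|c_i|\le\delta^{-A},\qquad|\lambda^i|\le1/(2t),$$

*and, for every finite $\nu\ge0$,*

$$\Big\|e(\nu)-\sum c_i\,e(\nu[\lambda^i])\Big\|_{\mathcal C}\le\delta.$$

PROOF. Interpolate the entire function $\rho\mapsto e(\nu_\rho)$ at the nodes $\rho_j=(r/8)(1+j/D)$, $0\le j<D$, and evaluate the interpolant at zero. By Hermite's formula the error is

$$\frac1{2\pi i}\oint_{|\rho|=r}e(\nu_\rho)\prod_j\frac{-\rho_j}{\rho-\rho_j}\,\frac{d\rho}\rho.$$

By Lemma 4.2 its norm is at most $K3^{-D}$. The Lagrange weights are $\prod_{i\ne j}(D+i)/(i-j)$. They sum to one, and their absolute values sum to at most $(4D)^{D-1}/(D-1)!\le(4e)^D$.

Thus one interpolation achieves any accuracy $\delta\le1/2$ with total weight at most $\delta^{-A_1}$, where $A_1=A_1(V)$. Also $\nu[\lambda]_{\rho_j}=\nu[\lambda']$, with $\lambda'\ge0$ and $|\lambda'|\le(1-r/16)|\lambda|$.

Suppose that $l$ rounds achieve accuracy $\delta/2$ with total weight $W\le(2/\delta)^{A_l}$. Interpolate each of the resulting terms with accuracy $\delta/(2W)$. The new error is at most $\delta$. The new total weight is at most $W(2W/\delta)^{A_1}$, which is at most $\delta^{-A_{l+1}}$ for a suitable $A_{l+1}$. Stop when $(1-r/16)^l\le1/(2t)$. ∎

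*Proof of Theorem 4.1.* Let $\mathcal C$ consist of all translates of the sets $\{\Theta\le v\}$, $v\in\mathbb R$. This is a semialgebraic family, so its VC dimension is finite (Stengle and Yukich (1989)).

With Poisson sample sizes, $S(x)$ has law $e(\nu_x)$, where $\nu_x$ is $n$ times the law of $h_1(x,X,Y)$ plus $(t-1)n$ times the law of $h_2(x,X,Y)$. Since $|\lambda^i|\le1/(2t)$, each $\phi^i$ in (2.6) is a probability generating function. By Poisson marking, the $\phi^i$-resampled sum has unconditional law $e(\nu_x[\lambda^i])$. Lemma 4.3 thus bounds the bias of (2.6) by $\delta$.

Each $\hat F^{\phi^i}$ is an average of local df's, so Lemma 4.1 applies to it with $\alpha=1$. The total error is at most

$$\delta+C\delta^{-A}M^{-1/4}+CM^{-1/2}.$$

Take $\delta=\min\{1/2,M^{-1/(4A+4)}\}$. ∎

We now return to the error about $m$ itself.

COROLLARY 4.1. *Assume* D.1 *and* K.1. *Let $\mu$ be uniform on $[0,1]^d$, and let the bandwidth of $m_n$ tend to zero. Let $\mathcal P$ be a class of laws and $\delta_n>0$ a sequence. Suppose that for each $\eta>0$ there are $t$ and benchmark bandwidths tending to zero for which*

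$$\limsup_n\ \sup_{P\in\mathcal P}\int P[|m'_{tn}(x)-m(x)|>\eta\delta_n]\,\mu(dx)\le\eta. \tag{4.3}$$

*Then the law of $(m_n(x)-m(x))/\delta_n$, with $x$ drawn from $\mu$, has an estimate whose expected Lévy distance from it tends to zero uniformly over $\mathcal P$.*

PROOF. Take $\eta=1/j$. By (4.3), the required law is eventually within Lévy distance $2/j$ of the law of $(m_n-m'_{tn})/\delta_n$. Theorem 4.1 estimates the latter consistently in Kolmogorov distance, which dominates Lévy distance. So this estimate has risk at most $3/j$ for all $n\ge n_j$. We may take the $n_j$ increasing. Use the $j$-th estimate when $n_j\le n<n_{j+1}$. ∎

For an example, let $k$ be the indicator of the unit ball. Let $\mathcal P$ consist of the laws that satisfy the following conditions with fixed constants:

- the density of $X$ is bounded below on $[0,1]^d$;
- $m$ is Hölder of order $s\in(0,1]$;
- $E[|Y-m(X)|^p\mid X]$ is bounded, where $1<p\le2$.

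Put $\varrho=1-1/p$, $b(n)=n^{-\varrho/(s+d\varrho)}$ and $\delta_n=b(n)^s=(nb(n)^d)^{-\varrho}$. This bandwidth balances bias and noise.

With probability tending to one, a given window holds at least a constant times $nb(n)^d$ points. For independent centered variables, $E|\sum W_i|^p\le2\sum E|W_i|^p$ (von Bahr and Esseen (1965)). So on that event the mean absolute error given the design is at most $C\delta_n$.

With benchmark bandwidth $b(tn)$, the left side of (4.3) is at most $Ct^{-s\varrho/(s+d\varrho)}/\eta$. This is below $\eta$ for large $t$. The corollary therefore applies, with no undersmoothing and no limit law.

### 4.3 *The exact exponent*

THEOREM 4.2. *Assume* D.1, K.1 *and* B.1. *For each $t\ge1$ and $\varepsilon>0$ there are $\gamma$, $L$ and $C$, depending only on $t$ and $\varepsilon$, such that for every given $g$ the estimate* (2.8) *satisfies*

$$E\sup_v|\hat G(v)-G(v)|\le CM^{-1/(2t)+\varepsilon}.$$

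THEOREM 4.3. *Fix $t>1$, $d$, and a kernel that satisfies* K.1 *and is positive on a set of positive Lebesgue measure. Let $g=0$, let $\mu$ be uniform on $[0,1]^d$, and put $M=(4b)^{-d}$. Suppose that $b\to0$ and $nb^d/\log(1/b)\to\infty$. Then for each $\varepsilon>0$ and all large $n$,*

$$\inf_{\tilde G}\sup_PE|\tilde G-G(0)|\ge M^{-1/(2t)-\varepsilon},$$

*where the infimum is over all estimates based on $n$ pairs.*

*Remark.* The constant in Theorem 4.2 does not depend on the dimension, the kernel or the number of points in a window. For $d=1$ and $b\asymp n^{-1/5}$, the two theorems give the minimax rate $n^{-1/(10t)+o(1)}$.

The difficulty in Theorem 4.2 is that the total variation of the weights (2.5) grows exponentially with the number of points in a window. The next three lemmas show that the weights of half-spaces stay bounded.

Let $\beta$ be a complex measure on a finite set $\Omega\times\Omega$, with coordinates $(\xi,\xi')$. Call it a *$(\kappa,\varrho)$-coupling* if:

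- its marginals $\pi$ and $\pi'$ are probability vectors with entries at least $\kappa>0$;
- $\|\beta-\pi\otimes\pi'\|\le\varrho$, where $0<\varrho<1$ and the norm is that of a bilinear form on the complex spaces $L_2(\pi)\times L_2(\pi')$.

Define an operator $B$ by $\pi'(\xi')Bf(\xi')=\sum_\xi\beta(\xi,\xi')f(\xi)$. The marginal conditions say that $B1=1$ and $\pi'(Bf)=\pi(f)$. The norm condition says that $\|Bf\|_{\pi'}\le\varrho\|f\|_\pi$ whenever $\pi(f)=0$.

LEMMA 4.4. *For a $(\kappa,\varrho)$-coupling $\beta$, every $N$, and all real functions $W,W'$ on $\Omega^N$,*

$$|\beta^{\otimes N}\{W(\xi)\le W'(\xi')\}|\le K(\kappa,\varrho).$$

PROOF. Write $B=\tilde BU_\varrho$, where $\tilde Bf=\pi(f)+\varrho^{-1}B(f-\pi(f))$. The two terms are orthogonal in $L_2(\pi')$, so $\tilde B$ is a contraction. Its tensor powers are contractions too. Choose $q>2$ so close to 2 that (H) applies with $\zeta=\varrho$. Then for all $A,A'\subset\Omega^N$,

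$$|\beta^{\otimes N}(A\times A')|\le\|U_\varrho1_A\|_2\|1_{A'}\|_2\le\pi^{\otimes N}(A)^{1/q'}\,\pi'^{\otimes N}(A')^{1/2}. \tag{4.4}$$

After adding a small constant to $W'$, we may consider the event $W<W'$ instead. Let $\lambda$ be the average of the laws of $W$ and $W'$, and put $\Gamma(w)=\lambda(-\infty,w)+\frac12\lambda\{w\}$. This map is strictly increasing on the atoms of $\lambda$. So the event is the disjoint union of the rectangles

$$\{\Gamma(W)\in I^-\}\times\{\Gamma(W')\in I^+\},$$

where $I$ runs over the dyadic subintervals of $[0,1)$, and $I^-,I^+$ are its left and right halves.

If such a rectangle is nonempty, then $I$ contains the images of at least two atoms. The images of consecutive atoms differ by half the sum of their masses. Hence the atoms mapped into $I$ have total $\lambda$-mass at most $2|I|$, and each side of the rectangle has probability at most $4|I|$. By (4.4), the total is at most

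$$\sum_{l\ge0}2^l(4\cdot2^{-l})^{1/q'+1/2},$$

which is finite because $q'<2$. ∎

Call a complex polynomial $\phi$ *$(L,\eta)$-dissipative*, where $\eta>0$, if its degree is at most $L$ and

$$\phi(1)=1,\qquad|\phi(z)|^2\le1-\eta|z-1|^2\quad\text{for }|z|=1. \tag{4.5}$$

LEMMA 4.5. *Given $L$ and $\eta$, there are $R,\kappa,\varrho$ such that every $(L,\eta)$-dissipative $\phi$ can be written as*

$$\phi(z)=\sum_{\xi,\xi'}\beta(\xi,\xi')z^{\xi-\xi'},$$

*where $\beta$ is a $(\kappa,\varrho)$-coupling on $\Omega=\{0,\dots,R\}$.*

PROOF. Work on $|z|=1$ and put $D=z-1$. The number $a=\phi'(1)$ is real, because $|\phi|$ has a maximum on the circle at $z=1$. Since $D^2=-z|D|^2$, we can write

$$\phi=1+aD-|D|^2H,\qquad H(z)=\sum_{l=0}^{L}H_lz^l.$$

The numbers $a$ and $H_l$ are bounded in terms of $L$. Using $2\operatorname{Re}D=-|D|^2$, condition (4.5) becomes

$$a+2\operatorname{Re}H-|a-\bar DH|^2\ge\eta. \tag{4.6}$$

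Define the cutoff $\chi_j=\min\{1,(j+1)/\sqrt R,(R-j)/\sqrt R\}$ for $0\le j<R$, and put $\chi_j=0$ for all other integers $j$. Consecutive values differ by at most $R^{-1/2}$. Put

$$\sigma_l=\frac1{R+1}\sum_j\chi_j\chi_{j+l},\qquad\tilde a=a/\sigma_0,\qquad\tilde H_l=H_l/\sigma_l.$$

Each $\sigma_l$ tends to one as $R\to\infty$. So for $R$ large in terms of $L$ and $\eta$, (4.6) holds for $\tilde a$ and $\tilde H$ with $3\eta/4$ in place of $\eta$.

On sequences, define

$$(\nabla f)_j=f_{j+1}-f_j,\qquad(\nabla^*f)_j=f_{j-1}-f_j,\qquad(\tilde Hf)_j=\sum_l\tilde H_lf_{j+l}.$$

These operators have Fourier symbols $D$, $\bar D$ and $\tilde H$. Norms and inner products without subscripts refer to counting measure. For $f$ on $\Omega$, extended by zero, put

$$y=\chi\nabla f,\qquad w=\tilde a\chi y-\nabla^*(\chi\tilde Hy),\qquad Bf=f+w.$$

The sequence $w$ is supported in $\Omega$. Take $\pi'$ uniform on $\Omega$, and let $\beta$ be the complex measure corresponding to $B$.

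*Marginals.* Clearly $B1=1$. Summation by parts gives $\pi'(Bf)=\pi(f)$, where

$$\pi_j=\{1+\tilde a(\chi_{j-1}^2-\chi_j^2)\}/(R+1).$$

These numbers sum to one. For large $R$ they are at least $\kappa=1/(2R+2)$.

*Generating function.* For every $f$,

$$\langle w,f\rangle=\tilde a\langle\chi y,f\rangle-\langle\tilde Hy,y\rangle. \tag{4.7}$$

Take $f_j=z^j$ on $\Omega$, so that $y_j=\chi_jz^jD$. Then

$$\sum\beta(\xi,\xi')z^{\xi-\xi'}=\frac{\langle Bf,f\rangle}{R+1}=1+\tilde a\sigma_0D-|D|^2\sum_l\tilde H_l\sigma_lz^l=\phi(z).$$

*Contraction.* The formula for $\pi$ gives

$$(R+1)\|f\|_\pi^2=\|f\|^2+2\tilde a\operatorname{Re}\langle\chi y,f\rangle+\tilde a\|y\|^2.$$

Together with (4.7), this yields

$$(R+1)(\|f\|_\pi^2-\|Bf\|_{\pi'}^2)=\tilde a\|y\|^2+2\operatorname{Re}\langle\tilde Hy,y\rangle-\|w\|^2. \tag{4.8}$$

Moreover

$$w_j=\chi_j(\tilde ay-\nabla^*\tilde Hy)_j-(\chi_{j-1}-\chi_j)(\tilde Hy)_{j-1},$$

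so $\|w\|\le\|(\tilde a-\nabla^*\tilde H)y\|+C_LR^{-1/2}\|y\|$. By Plancherel's identity and the perturbed form of (4.6), the right side of (4.8) is at least $(\eta/2)\|y\|^2$ once $R$ is large. Fix such an $R$.

If $\pi(f)=0$, then

$$\|f\|_\pi\le\sum_{0\le j<R}|(\nabla f)_j|\le R\|y\|,$$

because $\chi_j\ge R^{-1/2}$ in this range. We may therefore take $\varrho^2=1-\eta/\{2R^2(R+1)\}$. ∎

LEMMA 4.6. *Given $L$ and $\eta$, there are $K$ and $0<\alpha\le1$ with the following property. Let $\phi$ be $(L,\eta)$-dissipative, let $N$ be arbitrary, and let $\Phi$ be the complex measure* (2.5) *on $\mathbb Z^N$. Then there is a probability measure $Q$ on $\mathbb Z^N$ such that*

$$|\Phi(A)|\le K,\qquad|\Phi(A)-\Phi(A')|\le KQ(A\triangle A')^\alpha$$

*for all sets $A,A'$ of the form $\{j:\sum j_iw_i\le w_0\}$ with real $w_0,\dots,w_N$.*

PROOF. By Lemma 4.5, $\Phi$ is the image of $\beta^{\otimes N}$ under $\xi-\xi'$. The first bound is Lemma 4.4 with $W=\sum\xi_iw_i$ and $W'=w_0+\sum\xi_i'w_i$.

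For the second bound, put $\Delta=\beta-\pi\otimes\pi'$. For complex $s$, define

$$\beta_s=\pi\otimes\pi'-s^2\operatorname{Re}\Delta+s\operatorname{Im}\Delta.$$

Each $\beta_s$ has marginals $\pi$ and $\pi'$, and $\beta_s=\beta$ at $s=i$. For $0\le y\le1$,

$$\beta_{iy}-\pi\otimes\pi'=y\big\{\tfrac{1+y}2\Delta-\tfrac{1-y}2\bar\Delta\big\},$$

which has norm at most $\varrho$. The derivative of $\beta_s$ has norm at most 5 for $|s|\le2$. So $\beta_s$ is a $(\kappa,(1+\varrho)/2)$-coupling throughout the set $\mathcal U$ of points within $(1-\varrho)/10$ of the segment $[0,i]$.

The entries of $\Delta$ have modulus at most one. Hence $\beta_s$ is a probability measure for real $s$ with $|s|\le s_0:=\min\{\kappa^2/2,(1-\varrho)/20\}$.

Let $\Phi_s$ be the image of $\beta_s^{\otimes N}$ under $\xi-\xi'$, and put $f(s)=\Phi_s(A)-\Phi_s(A')$. By Lemma 4.4, this polynomial is bounded on $\mathcal U$ by some $K'=K'(L,\eta)$. On $[-s_0,s_0]$ we have $|f(s)|\le\Phi_s(A\triangle A')$.

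Let $\omega$ be harmonic measure at $i$ for the interior of $\mathcal U$ slit along $[-s_0,s_0]$. Let $\alpha>0$ be the mass of the slit, and put $Q=\alpha^{-1}\int_{-s_0}^{s_0}\Phi_s\,\omega(ds)$. Subharmonicity of $\log|f|$ and Jensen's inequality give

$$|f(i)|\le K'^{\,1-\alpha}Q(A\triangle A')^\alpha.\qquad∎$$

*Proof of Theorem 4.2.* Use the notation of (2.7) and (2.8). Let $\mathcal R$ be the rectangle $u_0\le\operatorname{Re}u\le u_1$, $|\operatorname{Im}u|\le y_0$. It contains zero in its interior.

*Dissipativity.* Let $|z|=1$, $D=z-1$ and $\psi_u^\infty=D/(1-uD)$. On $\mathcal R$, the ratio $|u/(1+u)|$ is bounded by a number less than one. Summing the geometric series in (2.7) gives $|\psi_u-\psi_u^\infty|\le\varepsilon_L|D|^2$ on $\mathcal R$, where $\varepsilon_L\to0$ as $L\to\infty$.

Since $\operatorname{Re}(1/D)=-1/2$, every real $a'>0$ satisfies

$$1-|1+a'\psi_u^\infty|^2=a'(1+2\operatorname{Re}u-a')\frac{|D|^2}{|1-uD|^2}.$$

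The factor in parentheses is at least $\gamma$ in each of two cases:

(a) $a'=\gamma$ and $u\in\mathcal R$;

(b) $a'=a$ and $u$ is on the right side of $\mathcal R$.

So there are $L$ and $\eta$, depending only on $t$ and $\gamma$, such that $\phi=1+a'\psi_u$ is $(L,\eta)$-dissipative in both cases.

*Bounds at one domain point.* Since $\phi(1)=1$, the family $Z_x^\phi$ is local. For multiplicities $j_i\ge0$, the indicator of $g(x)-m^*(x)\le v$ equals

$$1\Big\{\sum j_ik_i(g(x)-v-Y(i))\le0\Big\}-1\Big\{\sum j_ik_i\le0\Big\}\,1\{g(x)>v\}. \tag{4.9}$$

Apply Lemma 4.6 to the points of the window. It gives $|Z_x^\phi(v)|\le2K$ in both cases, for every data set.

For any integer vector $j$, the first indicator in (4.9) can differ at $v$ and $w>v$ only if the ratio

$$\sum j_ik_i(g(x)-Y(i))\Big/\sum j_ik_i$$

is defined and lies in $[v,w]$. Set the ratio to zero where it is undefined. Let $\Lambda_x$ be the average of its law under $Q$ and the point mass at $g(x)$. By the second bound of Lemma 4.6, the hypotheses of Lemma 4.1 hold with constant $4K$.

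*The mean.* Let $\nu_x$ be the law of the vector $(k_1Y(1),k_1)$, and write $\psi_u(z)=\sum_j\psi_{u,j}z^j$. Apply $(1+a'\psi_u)$-resampling to a Poisson sample of mean size $tn/a'$. The expected weighted law of the numerator and denominator of $m^*(x)$ is

$$e\Big(tn\sum_{j\ge1}\psi_{u,j}\,\nu_x^{(j)}\Big).$$

This does not depend on $a'$. Thus $\Psi(u,v)=E\hat G^{\,1+a\psi_u}(v)$ is analytic in $u$ near $\mathcal R$, and case (a) shows that $|\Psi|\le2K$ on all of $\mathcal R$. Since $\psi_0=z-1$, the value $\Psi(0,v)$ is the target $G(v)$ for a Poisson sample of mean size $tn$.

By case (b) and Lemma 4.1, on the right side of $\mathcal R$,

$$E\sup_v|\hat G^{\,1+a\psi_u}(v)-\Psi(u,v)|\le CM^{-1/2+\gamma}. \tag{4.10}$$

*The contour.* Cauchy's formula gives

$$\Psi(0,v)=\frac1{2\pi i}\oint_{\partial\mathcal R}\Psi(u,v)\,M^{(u+\gamma u^2)/a}\,\frac{du}u.$$

On $\mathcal R$ we have $|\operatorname{Re}u|\le a$, and $\gamma y_0^2=u_1-u_0=a/2$. So the power of $M$ has modulus at most $M^{u_0/a+\gamma a}$ on the left, top and bottom sides. On the right side its modulus is at most $M^{1/2+u_0/a+\gamma a}$.

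The estimate (2.8) omits the first three sides and estimates $\Psi$ on the fourth. By (4.10) and the reduction in Section 4.1,

$$E\sup_v|\hat G(v)-G(v)|\le CM^{u_0/a+\gamma a+\gamma}+CM^{-1/2}.$$

The first exponent tends to $-1/(2t)$ as $\gamma\to0$. ∎

*Proof of Theorem 4.3.* We use a sinusoidal perturbation of the kind familiar from deconvolution (e.g., Fan (1991)).

Place $J=\lfloor1/(3b)\rfloor^d\asymp M$ sites at the centers of disjoint cubes of side $3b$ in $[0,1]^d$, and put $\bar n=n/J$. Let $X$ be uniform on the sites, and let $Y$ be $N(\theta_j/\sqrt{\bar n},1)$ at site $j$. If $\kappa_0$ is the Lebesgue measure of $\{k>0\}$, then

$$G(0)=\text{const}+\kappa_0b^d\sum_jH(\theta_j). \tag{4.11}$$

Here $H(\theta)$ is the probability that, among $tn$ pairs, a site with parameter $\theta$ is visited and has a nonnegative average response. Note that $b^dJ\asymp1$.

Fix $0<\gamma<1/2$ such that $(1+3\gamma)/(2t)<\min\{1/2,\ 1/(2t)+\varepsilon\}$. Put $\omega^2=(1+3\gamma)\log J$. Draw the $\theta_j$ independently, either from $\Pi_0=N(0,1/\gamma)$ or from $\Pi_1(d\theta)=(1+\sin\omega\theta)\Pi_0(d\theta)$.

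Under $\Pi_0$, given $\tau\bar n$ responses at a site, the posterior law of $\theta$ is normal with variance $1/(\tau+\gamma)$. Its mean $\hat\theta$ has the sign of the site average. Therefore

$$E_0[\sin\omega\theta\mid\text{responses}]=\exp\Big(-\frac{\omega^2}{2(\tau+\gamma)}\Big)\sin\omega\hat\theta. \tag{4.12}$$

*The priors cannot be distinguished.* Since $\bar n/\log J\to\infty$, Chernoff's bound shows that, with probability tending to one, every site has $\tau\le1+\gamma$ in the observed sample. The design has the same law under both priors, and the sites are independent given the design.

The likelihood ratio at a site is one plus (4.12). So the $\chi^2$ divergence per site is at most $e^{-\omega^2/(1+2\gamma)}=o(1/J)$. The total variation distance between the two laws of the sample therefore tends to zero.

*The targets differ.* For a standard normal variable $\zeta$ and $w>0$,

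$$E[\sin(w\zeta);\ \zeta\ge0]=(2\pi)^{-1/2}e^{-w^2/2}\int_0^we^{y^2/2}\,dy.$$

This is positive, and it is at least $c/w$ for $w\ge1$.

Apply (4.12) to the sample of size $tn$, conditioning on the site count. Every count then contributes a nonnegative amount to $\int H\,d(\Pi_1-\Pi_0)$. With probability tending to one, $\tau+\gamma\ge t$. In that case $\hat\theta$ is centered normal, with variance $1/\gamma-1/(\tau+\gamma)$ between 1 and $1/\gamma$. Hence

$$\int H\,d(\Pi_1-\Pi_0)\ge c\,\omega^{-1}J^{-(1+3\gamma)/(2t)}.$$

By (4.11), the two prior means of $G(0)$ differ by at least a constant times this amount. The prior standard deviations are $O(J^{-1/2})$, which is of smaller order. So is $M^{-1/(2t)-\varepsilon}$.

If some estimate had maximal risk below $2M^{-1/(2t)-\varepsilon}$ along a subsequence, it would give a consistent test between the two priors. This is impossible, since their total variation distance tends to zero. ∎

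*Remark.* The targets here are averaged over the design as well as over domain points, whereas Rutherford and Yakowitz condition on the design. The exact exponent is proved only for (2.4); the exponent in Theorem 4.1 is small, and we do not claim that it is optimal. We have not tracked the growth of the constants with $t$, or studied how to compute (2.6) and (2.8) efficiently.
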